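\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ld}{\mathscr L^2}
\newcommand{\Ext}{\mathcal E}
\newcommand{\U}{\mathcal U}

\title{Lipschitz regularity of controls in smooth extremization problems:\\
a short proof and a sharp correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an affine control system without singular controls, a theorem of Basco asserts that three properties of the set of end-point constrained extremals are equivalent: bounded cost, bounded controls, and bounded equi-Lipschitz controls. As stated, the theorem is false. The harmonic oscillator satisfies all its hypotheses and has an unbounded set of extremals, all of zero cost. Under the original hypotheses, we prove that the last two properties are equivalent, and that they hold exactly when both the cost and the trajectories are bounded. We recover the original statement under a sharp inequality on the time horizon, which is automatic for Lagrangians bounded from below. The proof is self-contained and rests on one integration by parts and one compactness argument.
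\end{abstract}

\section{Introduction}

An extremization problem asks for all the stationary points of a cost functional along the trajectories of a control system. This is the natural question for conservative mechanical systems, whose motions make the action stationary but need not minimize it over long times (cf.\ \cite{BDMY,GT}). The set of solutions may then be large, and one wants regularity estimates that are uniform on it.

Uniform estimates are well understood for minimizers. Bounds on optimal controls are proved, for instance, in \cite{ST,BM}. Compactness of the Lagrange multipliers in the absence of singular controls goes back to Agrachev \cite{Ag} in sub-Riemannian geometry, and to Tr\'elat \cite[Lemma 4.8]{Tr} for affine systems with quadratic cost. Cannarsa and Rifford \cite{CR} treat general fiber-convex Lagrangians. For critical points of the $p$-energy, Boarotto and Lerario \cite[Proposition 8]{BL} prove the related Palais--Smale condition. In these compactness results the Lagrangian is bounded from below.

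Basco \cite[Theorem 5]{Ba} considers all the extremals joining two given points, and lets the Lagrangian decrease quadratically in the state. His theorem states that, in the absence of singular controls, the following are equivalent: (i) the cost is bounded above on the extremals; (ii) the extremal controls are uniformly bounded; (iii) they are equi-Lipschitz and uniformly bounded at the final time.

This statement cannot be proved at full strength, because \emph{the implications from} (i) \emph{to} (ii) \emph{and} (iii) \emph{are false}. In this paper we prove all the other implications under the original hypotheses. We also show that the two false ones become true exactly when the extremal trajectories are bounded, and we give a sharp condition on the data under which the theorem holds as first stated.

The idea of dividing by an unbounded multiplier to produce a singular control is that of \cite{Ag,Tr}, and it is also used in \cite{Ba}. In \cite{Tr,Ba} the limit is taken in the multiplier rule. This requires the weak continuity of the differential of the end-point map \cite[Proposition 3.7]{Tr} and a bound on the differential of the cost. We instead normalize the whole co-state by its supremum, take the limit in its differential equation, and remove the Lagrangian with Fatou's lemma. Neither of those two facts is then needed, and (ii) and (iii) come out together. The fundamental matrix, the Hamiltonian, the Gronwall estimates and the separate proof of (ii) in \cite{Ba} also disappear. Our other ingredients are classical: the adjoint equation \cite{PBGM}, Wirtinger's inequality \cite{HLP}, and the degeneracy of the oscillator at half a period \cite{GT}.

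Section 2 fixes the notation and presents the counterexample. Section 3 lists the hypotheses. The corrected theorem is stated and proved in Section 4, and Section 5 draws a compactness result from it.

\section{Background}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, ${}^\star$ for transposition, and $\dd$ for the Fr\'echet derivative. Given $T>0$, we put $\Ld=\Ld(0,T;\R^m)$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $[0,T]$. The partial gradients of a function $L(y,u)$ are $L_y$ and $L_u$.

\subsection{Extremization problems}

Let $\Phi:\Ld\to\R$ and $E:\Ld\to\R^n$ be of class $C^1$, and let $S(x)=E^{-1}(x)$. As in \cite[Section 2.1]{Ba}, a point $u\in S(x)$ is an \emph{extremal} if
\begin{equation}\label{mult}
\lambda_0\,\dd\Phi(u)=\lambda\cdot\dd E(u)
\qquad\text{for some }(\lambda_0,\lambda)\in\R^{1+n}\setminus\{0\}.
\end{equation}
We denote by $\Ext$ the set of extremals, written $\{\delta_{S(x)}\Phi=0\}$ in \cite{Ba}. If $\dd E$ is surjective at every point of $S(x)$, then $\Ext$ is the set of critical points of $\Phi|_{S(x)}$.

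\subsection{Lack of coercivity: a counterexample}\label{example}

Let $a,M,T>0$ and $\omega=\pi/(MT)$. Take $n=m=1$ and consider the mass--spring system
\[
\xi'=Mu,\qquad \xi(0)=0,\qquad E(u)=\xi(T),\qquad
\Phi(u)=\int_0^T a\,(u^2-\omega^2\xi^2)\,ds,
\]
with end-point $x=0$. The map $E$ is linear and onto, and $\Phi$ is a continuous quadratic form. The extremals therefore correspond to the critical points of
\[
\frac{a}{M^2}\int_0^T\Big(\xi'^2-\frac{\pi^2}{T^2}\,\xi^2\Big)\,ds
\qquad\text{subject to }\xi(0)=\xi(T)=0.
\]
These are the solutions of $\xi''=-(\pi/T)^2\xi$ that vanish at both ends. Hence $\Ext=\{u_r:r\in\R\}$, where
\[
u_r(s)=r\cos(\pi s/T),\qquad \xi_r(s)=(r/\omega)\sin(\pi s/T).
\]
The controls $u_r$ are not uniformly bounded, and yet
\begin{equation}\label{zero}
\Phi(u_r)=ar^2\int_0^T\cos(2\pi s/T)\,ds=0\qquad\text{for all }r\in\R.
\end{equation}

\subsection{Singular points}

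Let $X_1,\dots,X_m$ be smooth bounded vector fields on $\R^n$, and set
\[
B(y)=(X_1(y),\dots,X_m(y)),\qquad
A(y,u)=\sum_{i=1}^m u_i\,\dd X_i(y),\qquad
M=\sup_{y\in\R^n}|B(y)|.
\]
Fix $x_0\in\R^n$. For each $u\in\Ld$, the system
\begin{equation}\label{state}
\xi'=B(\xi)u,\qquad \xi(0)=x_0
\end{equation}
has a unique solution $\xi_u$ on $[0,T]$. The map $u\mapsto\xi_u$ is $C^1$ from $\Ld$ to $C([0,T];\R^n)$, and its derivative in the direction $v$ is the solution $\eta$ of
\begin{equation}\label{lin}
\eta'=A(\xi_u,u)\eta+B(\xi_u)v,\qquad \eta(0)=0.
\end{equation}
This standard fact is the implicit function theorem for the $C^1$ map $(u,\xi)\mapsto\xi-x_0-\int_0^{\cdot}B(\xi)u\,ds$. Its derivative in $\xi$ is invertible because linear Cauchy problems with integrable coefficients are uniquely solvable.

From now on $E(u)=\xi_u(T)$ is the \emph{end-point map}, so that $\dd E(u)v=\eta(T)$. A control $u\in S(x)$ is \emph{singular} if $\dd E(u)$ is not surjective. The set of such controls is $S'(x)$.

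\section{Problem statement and main assumptions}

Fix $T>0$, points $x_0,x\in\R^n$ and a Lagrangian $L\in C^2(\R^n\times\R^m)$. As in \cite{Ba}, the cost
\[
\Phi(u)=\int_0^T L(\xi_u(s),u(s))\,ds
\]
is supposed to be of class $C^1$ on $\Ld$, and the hypotheses are the following.

\begin{assumption}\label{A1}
The fields $X_i$ are smooth, bounded and pointwise linearly independent, and their Lie algebra spans $\R^n$ at every point.
\end{assumption}

\begin{assumption}\label{A2}
For every $y\in\R^n$, the map $L_u(y,\cdot)$ is a $C^1$-diffeomorphism of $\R^m$.
\end{assumption}

\begin{assumption}\label{A3}
There are constants $a>0$ and $b,c\ge0$, and a continuous function $\varphi:\R^+\to\R^+$, such that for all $y$ and $u$
\begin{align}
L(y,u)&\ge a|u|^2-b|y|^2-c,\label{lower}\\
|L_y(y,u)|&\le\varphi(r)(|u|^2+1)\qquad\text{if }|y|\le r.\label{Ly}
\end{align}
\end{assumption}

\begin{assumption}\label{A4}
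$S'(x)\cap\Ext=\emptyset$.
\end{assumption}

\begin{remark}
(a) In \cite{Ba}, inequality \eqref{lower} is written as $L(y,u)\ge\theta(|u|)-\psi(|y|)$, where $\theta,\psi:\R^+\to\R^+$ are continuous and
\[
\alpha:=\liminf_{r\to\infty}\theta(r)/r^2>0,\qquad
\beta:=\limsup_{r\to\infty}\psi(r)/r^2<\infty.
\]
The two forms are equivalent. Any $a\in(0,\alpha)$ and $b>\beta$ satisfy \eqref{lower} with a suitable $c$. Conversely, one can take $\theta(r)=ar^2+1$ and $\psi(r)=br^2+c+1$.

(b) Since \eqref{mult} allows $\lambda_0=0$, every singular control is an extremal. Assumption \ref{A4} thus amounts to $S'(x)=\emptyset$, which is also the condition under which the notation $\delta_{S(x)}\Phi$ is introduced in \cite{Ba}. It forces $\lambda_0\neq0$ in \eqref{mult}, so we may take $\lambda_0=1$.

(c) From Assumption \ref{A1} we use only smoothness and boundedness.
\end{remark}

\section{Regularity of constrained extremals}

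We state the result for an arbitrary set $\U$ of extremals. For $\U=\Ext$, conditions (i), (ii) and (iii) are those of \cite[Theorem 5]{Ba}. Pointwise statements about a control refer to a suitable representative.

\begin{theorem}[Regularity characterization]\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, let $\U\subset\Ext$, and consider the conditions:
\begin{itemize}
\item[\rm(i)] $\sup_{u\in\U}\Phi(u)<+\infty$;
\item[\rm(i$^*$)] $\sup_{u\in\U}\Phi(u)<+\infty$ and $\sup_{u\in\U}\|\xi_u\|_2<+\infty$;
\item[\rm(ii)] there is $K>0$ such that $|u(s)|\le K$ for all $s\in[0,T]$ and $u\in\U$;
\item[\rm(iii)] there is $K>0$ such that $|u(T)|\le K$ and $|u(s)-u(t)|\le K|s-t|$ for all $s,t\in[0,T]$ and $u\in\U$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[\rm(A)] Conditions {\rm(i$^*$)}, {\rm(ii)} and {\rm(iii)} are equivalent. In particular, each implies {\rm(i)}.
\item[\rm(B)] All four conditions are equivalent if
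\begin{equation}\label{horizon}
bM^2T^2<\pi^2a.
\end{equation}
\item[\rm(C)] For all positive $a,b,M,T$ violating \eqref{horizon}, there is a problem satisfying Assumptions \ref{A1}--\ref{A4} with these constants for which $\U=\Ext$ satisfies {\rm(i)} but not {\rm(ii)}.
\end{itemize}
\end{theorem}

Inequality \eqref{horizon} always holds for small $T$. It can be met for every $T$ if $L$ is bounded from below, or more generally if $\psi(r)=o(r^2)$. In the second case $b$ can be taken arbitrarily small, with $a$ fixed. The first case, by which we mean that $\psi$ is bounded, corresponds to $b=0$. See Remark \ref{last}(b) for the weaker condition $\inf L>-\infty$.

\subsection{Some preparatory results}

\begin{lemma}\label{inverse}
There is a $C^1$ map $w:\R^n\times\R^m\to\R^m$ such that $w(y,L_u(y,u))=u$ for all $y$ and $u$.
\end{lemma}

\begin{proof}
By Assumption \ref{A2}, the $C^1$ map $(y,u)\mapsto(y,L_u(y,u))$ is bijective, and its block triangular Jacobian is invertible. Hence its inverse is $C^1$.
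\end{proof}

\begin{lemma}\label{costate}
Let $u\in\Ld$, $\xi=\xi_u$ and $\lambda_0\in\R$. Let $p$ be an absolutely continuous solution of
\begin{equation}\label{adj}
p'=-A(\xi,u)^\star p+\lambda_0L_y(\xi,u).
\end{equation}
Then $\lambda_0\,\dd\Phi(u)=p(T)\cdot\dd E(u)$ if and only if
\begin{equation}\label{stat}
B(\xi)^\star p=\lambda_0L_u(\xi,u)\qquad\text{a.e.\ on }[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Put $I_j=\{s:|u(s)|\le j\}$. The bounded controls $v$ that vanish outside some $I_j$ are dense in $\Ld$. For such a $v$, with $\eta$ as in \eqref{lin},
\[
\dd\Phi(u)v=\int_0^T\big(L_y(\xi,u)\cdot\eta+L_u(\xi,u)\cdot v\big)\,ds.
\]
Differentiation under the integral is allowed because, for $|\varepsilon|\le1$, the $\varepsilon$-derivative of $L(\xi_{u+\varepsilon v},u+\varepsilon v)$ is dominated by a multiple of $|u|^2+1$. For the term in $L_y$ this follows from \eqref{Ly}. In the other term, $L_u$ is evaluated on a fixed compact set wherever $v\ne0$.

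By \eqref{lin} and \eqref{adj}, we have $(p\cdot\eta)'=\lambda_0L_y(\xi,u)\cdot\eta+B(\xi)^\star p\cdot v$. Integration gives
\[
p(T)\cdot\dd E(u)v-\lambda_0\,\dd\Phi(u)v=\int_0^T g\cdot v\,ds,
\qquad g:=B(\xi)^\star p-\lambda_0L_u(\xi,u).
\]
If $g=0$ a.e., the left side vanishes for all $v\in\Ld$ by density. For the converse, take $v=g\,\mathbf 1_{I_j}$ for each $j$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Proof of} (A). Clearly (iii) implies (ii). If (ii) holds, then $|\xi_u|\le|x_0|+MKT$, and (i$^*$) follows from the continuity of $L$. It remains to prove (i$^*$)$\Rightarrow$(iii).

Integrating \eqref{lower}, we get
\begin{equation}\label{coer}
a\|u\|_2^2\le\Phi(u)+b\|\xi_u\|_2^2+cT.
\end{equation}
So (i$^*$) gives a constant $\rho$ such that $\|u\|_2\le\rho$ on $\U$. Since $|\xi_u(t)-\xi_u(s)|\le M\rho|t-s|^{1/2}$, the trajectories are equicontinuous and stay in one ball.

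For each $u\in\U$, choose a multiplier $(1,\lambda)$ in \eqref{mult}. Let $p_u$ solve the linear equation \eqref{adj} with $\lambda_0=1$ and $p_u(T)=\lambda$; its last term is integrable by \eqref{Ly}. By Lemma \ref{costate}, $p_u$ satisfies \eqref{stat}. Moreover, for a constant $C$ independent of $u\in\U$,
\begin{equation}\label{speed}
|\xi_u'|\le M|u|,\qquad |p_u'|\le C\big(|u|\,|p_u|+|u|^2+1\big)\qquad\text{a.e.}
\end{equation}

We claim that $\sup_{u\in\U}\|p_u\|_\infty<\infty$. Otherwise, take $u_k\in\U$ with $0<N_k:=\|p_{u_k}\|_\infty\to\infty$, and put $\xi_k=\xi_{u_k}$ and $q_k=p_{u_k}/N_k$. By \eqref{speed},
\[
|q_k(t)-q_k(s)|\le C\rho\,|t-s|^{1/2}+C(\rho^2+T)/N_k.
\]
As each $q_k$ is continuous and $N_k\to\infty$, the sequence $(q_k)$ is equicontinuous. Along a subsequence, therefore, $u_k\to u$ weakly in $\Ld$ and $(\xi_k,q_k)\to(\xi,q)$ uniformly, with $\xi(T)=x$ and $\|q\|_\infty=1$. In the identities
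\begin{align*}
\xi_k(t)&=x_0+\int_0^tB(\xi_k)u_k\,ds,\\
q_k(t)&=q_k(0)-\int_0^tA(\xi_k,u_k)^\star q_k\,ds+\frac1{N_k}\int_0^tL_y(\xi_k,u_k)\,ds,
\end{align*}
the last term tends to zero by \eqref{Ly}. The other integrands are linear in $u_k$, with uniformly convergent coefficients. Hence $\xi=\xi_u$, $u\in S(x)$ and $q'=-A(\xi,u)^\star q$. Since $q\not\equiv0$ solves a homogeneous linear equation, $q(T)\ne0$.

By Fatou's lemma, $\int_0^T\liminf_k|u_k(s)|^2\,ds\le\rho^2$. So, for almost every $s$, the sequence $(u_k(s))$ has a bounded subsequence, depending on $s$. Along it, \eqref{stat} gives
\[
B(\xi(s))^\star q(s)=\lim B(\xi_k(s))^\star q_k(s)=\lim\frac{L_u(\xi_k(s),u_k(s))}{N_k}=0.
\]
Lemma \ref{costate} with $\lambda_0=0$ now yields $q(T)\cdot\dd E(u)=0$. Thus $u$ is a singular extremal, contrary to Assumption \ref{A4}. This proves the claim.

All the arcs $(\xi_u,p_u)$, $u\in\U$, therefore lie in one closed ball. On this ball the $C^1$ map $W(y,p)=w(y,B(y)^\star p)$ is bounded and Lipschitz. By \eqref{stat} and Lemma \ref{inverse},
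\[
u=W(\xi_u,p_u)\qquad\text{a.e.},
\]
and we take the right side as the representative of $u$. The controls are then uniformly bounded. By \eqref{speed} the arcs $(\xi_u,p_u)$ are equi-Lipschitz, and hence so are the controls. This is (iii).

\medskip
\emph{Proof of} (B). We show that (i) implies (i$^*$). Wirtinger's inequality \cite[Section 7.7]{HLP} states that $\|f\|_2\le(T/\pi)\|f'\|_2$ for every absolutely continuous $f$ with square integrable derivative and $f(0)=f(T)=0$. Let $\ell(s)=x_0+s(x-x_0)/T$. For $u\in S(x)$, the constant $\ell'$ is the mean of $\xi_u'$, so
\[
\|\xi_u-\ell\|_2\le\frac T\pi\|\xi_u'-\ell'\|_2\le\frac T\pi\|\xi_u'\|_2\le\frac{MT}\pi\|u\|_2.
\]
Inserting this in \eqref{coer}, we obtain
\[
a\|u\|_2^2-b\Big(\frac{MT}\pi\|u\|_2+\|\ell\|_2\Big)^2\le\Phi(u)+cT.
\]
By \eqref{horizon}, the left side is a quadratic polynomial in $\|u\|_2$ with positive leading coefficient. So (i) bounds $\|u\|_2$ on $\U$, and hence also $\|\xi_u\|_2$.

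\medskip
\emph{Proof of} (C). Take the problem of Section \ref{example}, where $X_1\equiv M$ and $L(y,u)=a(u^2-\omega^2y^2)$. Assumptions \ref{A1} and \ref{A2} are evident, and Assumption \ref{A4} holds because $E$ is linear and onto. The failure of \eqref{horizon} means that $a\omega^2\le b$, so Assumption \ref{A3} holds with $c=0$ and $\varphi(r)=2br+1$. By \eqref{zero}, $\Phi$ vanishes on $\Ext$, while $\|u_r\|_\infty=|r|$ is unbounded. \qed

\begin{remark}\label{last}
(a) In \cite{Ba}, condition (i) is written $\Phi|_{\Ext}<+\infty$ and is used as a uniform bound. Since $\Phi|_{\Ext}\equiv0$ in the counterexample, no other reading of it helps. The argument there breaks at its estimate (17), which bounds $\int_0^tL\,ds$ by a constant for every $t\le T$, whereas (i) concerns only $t=T$. Along $u_r$, the integral up to $t=T/4$ equals $ar^2T/(2\pi)$.

(b) If $L\ge-c_0$ for a constant $c_0\ge0$, the four conditions are equivalent for every $T$, even when \eqref{horizon} fails. In this case the estimate of \cite{Ba} just mentioned is valid, because $\int_0^tL\,ds\le\Phi(u)+c_0T$. Put $z(t)=\int_0^t|u|^2\,ds$, so that $|\xi_u(t)|^2\le2|x_0|^2+2M^2Tz(t)$. Then \eqref{lower} gives
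\[
az(t)\le\Phi(u)+(c_0+c+2b|x_0|^2)T+2bM^2T\int_0^tz(s)\,ds.
\]
Under (i), Gronwall's lemma bounds $z(T)$ uniformly on $\U$, and (i$^*$) follows.
\end{remark}

\section{Application to compactness of sets of extremals}

The construction of inversion mappings in \cite[Section 5]{Ba} uses the compactness of $\Ext$, which is deduced there from (i). This fails in the example of Section \ref{example}. Under \eqref{horizon} it holds for every sublevel of the cost.

\begin{corollary}
Let Assumptions \ref{A1}--\ref{A4} and \eqref{horizon} hold. For every $\gamma\in\R$, the set $\Ext_\gamma=\{u\in\Ext:\Phi(u)\le\gamma\}$ is compact in $C([0,T];\R^m)$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(B) and the Arzel\`a--Ascoli theorem, every sequence in $\Ext_\gamma$ has a uniformly convergent subsequence. Normalize the multipliers to unit length and extract a further subsequence along which they converge. Since $\Phi$ and $E$ are $C^1$, the limit control belongs to $S(x)$, satisfies \eqref{mult} and has cost at most $\gamma$.
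\end{proof}

\section{Conclusions}

In the absence of singular controls, a set of extremals that is bounded in $\Ld$ is equi-Lipschitz, and one limit in the adjoint equation proves it. A bound on the cost supplies the $\Ld$ bound when $bM^2T^2<\pi^2a$, or when the Lagrangian is bounded from below. In general it does not, and the characterization in \cite{Ba} must include a bound on the trajectories.

\end{document}
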